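# Defender-Attacker-Target Game: Sharp Worst-Case Price of Soft Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The planar linearized defender-attacker-target game with a non-moving target, bounded controls and controllers of arbitrary orders is studied. Suppose that some defender's strategy guarantees a given miss distance from a compact, convex, centrally symmetric set of initial positions. We prove that the saddle point feedback of a linear-quadratic game, with suitable time-varying penalty coefficients, gives the same guarantee once the defender's control bound and the miss distance are multiplied by any number greater than $\kappa=2.4197\ldots$ The algebraic constant $\kappa$ is the best possible, even for affine strategies with memory. If the defender's penalty coefficient must be constant, no universal factor exists. For a scalar miss with an arbitrary convex set of attacker's scenarios and arbitrary affine observations, the best factor for affine strategies is $\gamma=3.5911\ldots$, the root of $\gamma\ln\gamma=\gamma+1$.

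# 1 Introduction

In a defender-attacker-target problem, the attacker must evade the defender and still be able to reach the target. Two kinds of linearized game models are in use. The first has hard bounds on the controls and leads to nonlinear, usually bang-bang, strategies (Lipman & Shinar, 1995; Rubinsky & Gutman, 2014). The second has soft constraints, i.e., quadratic control penalties, and leads to smooth guidance laws (Li & Cruz, 2011; Perelman, Shima, & Rusnak, 2011).

The starting point of this paper is (Turetsky & Glizer, 2018). There, the attacker's need to reach the target is expressed by a terminal inequality constraint, and the resulting linear-quadratic game is solved in open-loop controls by a penalty method. The model is justified by the assertion that suitable penalty coefficients make the optimal controls obey feasible hard bounds (Remarks 1 and 2 of that paper). Feedback strategies, and the effect of the coefficients on the control bounds, are left for future research. Behind both issues lies one question: *if the defender can win the game with hard bounds, how much stronger must it be to win by a linear-quadratic feedback?*

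Without a target, this subject is well developed. The two models were compared in (Turetsky & Shinar, 2003). Continuous, cheap control and linear strategies under hard bounds were studied in (Turetsky & Glizer, 2005, 2007; Turetsky, 2008). For a scalar discrete-time system whose disturbances lie in independent intervals, affine strategies are optimal (Bertsimas, Iancu, & Parrilo, 2010). This was extended to certain lattice-structured uncertainty sets in (Iancu, Sharma, & Sviridenko, 2013). On the other hand, nonlinear controllers can outperform linear ones against bounded disturbances (Stoorvogel, 1995), and softly constrained guidance still relies on scenario-dependent tuning (Nahum & Shaferman, 2026). The terminal constraint couples the attacker's controls at different instants, and the optimality results just cited do not cover it. We know of no earlier bound on the loss in this game that is uniform over the controllers.

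We determine the worst-case loss exactly. It is measured by the factor by which both the defender's control bound and the allowed miss distance must be enlarged. The results are as follows.

1. For parallelograms of initial positions that span the attacker's whole feasible range, linear-quadratic feedback with time-varying coefficients is as good as any affine strategy with memory. The attainable bounds are characterized by a convex problem for one scalar function (Theorem 1).
2. For every compact, convex, centrally symmetric set of initial positions, such feedback loses at most the factor
$$\kappa=\frac{r(r+1)^2}{r^3-r+2}=2.4197\ldots,\qquad\text{where } r^3+r^2-3r-1=0,\ \ r=1.4811\ldots,\tag{1}$$
against the best nonlinear strategy (Theorem 2).
3. The constant $\kappa$ cannot be lowered, even for stable strictly proper controllers (Theorem 3). With a constant defender's penalty coefficient, the loss is unbounded (Proposition 2).
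4. With any number of terminal constraints, any convex set of initial positions, and noisy or delayed linear measurements, the sharp factor for affine strategies is $\gamma=3.5911\ldots$ (Theorem 4).

Section 2 formulates the two games. Sections 3–6 prove results 1–4 in this order. Section 7 treats a first-order attacker, and Section 8 concludes.

# 2 Problem Statement

## 2.1 Game with hard control constraints

We use the reduced model of (Turetsky & Glizer, 2018):
$$\dot z=h_p(t)u_p+h_e(t)u_e,\qquad \dot w=g_e(t)u_e,\qquad t\in[0,t_f].\tag{2}$$
Here $u_p$ and $u_e$ are the controls of the defender and the attacker, while $z$ and $w$ are the defender-attacker and attacker-target zero-effort miss distances. Each control is measured in units of its nominal bound. The attacker is subject to
$$|u_e(t)|\le1,\qquad |w(t_f)|\le m.\tag{3}$$
Let $k_i$, $i=p,e$, be the impulse response from $u_i$ to the player's lateral displacement, and let $t_c$ be the attacker's remaining flight time at $t_f$. Then
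$$h_p(t)=-k_p(t_f-t),\quad h_e(t)=k_e(t_f-t),\quad g_e(t)=k_e(t_f+t_c-t),\quad m=\int_0^{t_c}|k_e|\,d\tau.\tag{4}$$

More generally, we allow any $m>0$ and any bounded measurable $h_p,h_e,g_e$ with $g_e\ne0$ almost everywhere. The data are called *smooth* if these functions are infinitely differentiable. Linear time-invariant controllers of any orders, with $k_e\not\equiv0$, give smooth data.

Let $X$ be a set of initial positions. A *scenario* is a triple $\omega=(z_0,w_0,u_e(\cdot))$ satisfying $(z_0,w_0)\in X$ and (3). We call $X$ an *envelope* if it is nonempty, compact, convex and symmetric about the origin.

A *strategy* assigns a control $u_p\in L_\infty[0,t_f]$ to each scenario. It must be nonanticipative: for every $t$, the restriction of $u_p$ to $[0,t]$ is determined by $(z_0,w_0)$ and the restriction of $u_e$ to $[0,t]$. A strategy is *affine* if it is an affine map of $\omega$.

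Fix a nominal miss distance $\ell>0$. A strategy has *level* $C$ if, in every scenario,
$$|u_p(t)|\le C\ \text{ a.e.},\qquad |z(t_f)|\le C\ell.\tag{5}$$
Denote by $C_{\rm all}$ and $C_{\rm aff}$ the infima of the levels of all strategies and of affine strategies, respectively.

**Remark 1** *Every continuous function $k$ on $[0,T]$ with $k(0)=0$ is a uniform limit of responses of stable strictly proper controllers with unit static gain. Indeed, by the Weierstrass theorem, $k$ is a limit of functions $e^{-\tau}+\tau-1+e^{-\tau}\sum_{j=2}^n c_j\tau^j$. Such a response belongs to the controller with the transfer function*
$$\frac1{p+1}+\sum_{j=2}^n\frac{c_j\,j!\,p^2}{(p+1)^{j+1}}.$$
*In particular, these responses are dense in $L_1[0,T]$.*

## 2.2 Game with soft control constraints

Let $\alpha(t),\beta(t)$ be positive continuously differentiable functions, and let $\varepsilon>0$. Consider the unconstrained game for (2) with the cost functional
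$$J=z^2(t_f)-\frac1\varepsilon w^2(t_f)+\int_0^{t_f}\big(\alpha u_p^2-\beta u_e^2\big)dt.\tag{6}$$
This is the penalized game of (Turetsky & Glizer, 2018), with time-varying coefficients and with the terminal penalty centered at the target. Put
$$\Gamma=\varepsilon+\int_t^{t_f}\frac{g_e^2}{\beta}d\tau,\qquad \lambda=\frac1\Gamma\int_t^{t_f}\frac{h_eg_e}{\beta}d\tau,\qquad S=1+\int_t^{t_f}\Big(\frac{h_p^2}{\alpha}-\frac{(h_e-\lambda g_e)^2}{\beta}\Big)d\tau.\tag{7}$$
In this notation the standard Riccati solution takes the following form.

**Proposition 1** *If $S>0$ on $[0,t_f]$, then the game (2), (6) has the feedback saddle point*
$$u_p^0=-\frac{h_p(z-\lambda w)}{\alpha S},\qquad u_e^0=\frac1\beta\Big[\frac{(h_e-\lambda g_e)(z-\lambda w)}{S}-\frac{g_ew}{\Gamma}\Big].\tag{8}$$

**Proof.** Let $V=(z-\lambda w)^2/S-w^2/\Gamma$. Since $\dot\lambda=-g_e(h_e-\lambda g_e)/(\beta\Gamma)$, differentiation along (2) gives
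$$\dot V+\alpha u_p^2-\beta u_e^2=\alpha(u_p-u_p^0)^2-\beta(u_e-u_e^0)^2.$$
Integration over $[0,t_f]$ yields the assertion. □

We call $u_p^0$ an *LQ law*. It is applied without saturation, against every scenario. Let $C_{\rm LQ}$ be the infimum of the levels of LQ laws. Then $C_{\rm all}\le C_{\rm aff}\le C_{\rm LQ}$.

## 2.3 Change of the independent variable

Introduce the remaining resources of the attacker and the defender:
$$s(t)=m+\int_t^{t_f}|g_e|\,d\tau,\qquad R_t=\ell+\int_t^{t_f}|h_p|\,d\tau.$$
Let $M=s(0)$, let $t(s)$ be the inverse function, and put $R(s)=R_{t(s)}$. Functions of $t$ are also regarded as functions of $s\in[m,M]$, and a prime denotes $d/ds$. Positions with $|w_0|>M$ belong to no scenario.

Define $\rho\in L_1(0,M)$ by $\rho=h_e/g_e$ on $(m,M)$ and $\rho=0$ on $(0,m)$. Write $u_e(t)=v(s(t))\operatorname{sign}g_e(t)$. Then (3) holds exactly when $v$ extends to $(0,M)$ with
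$$|v|\le1,\qquad w_0+\int_0^Mv\,d\sigma=0.\tag{9}$$
In this case
$$w(s)=-\int_0^sv\,d\sigma,\qquad |w(s)|\le s,\qquad \int_0^{t_f}h_eu_e\,dt=\int_0^M\rho v\,d\sigma.\tag{10}$$
For an absolutely continuous function $\varphi$ on $[m,M]$, set
$$\Lambda_\varphi(s)=m|\varphi(m)|+\int_m^s\big(|\rho-\varphi|+\sigma|\varphi'|\big)d\sigma.$$
Finally, set
$$d(s)=\min_{y\in\mathbb R}\int_0^s|\rho-y|\,d\sigma.$$

## 2.4 Solution stages

A defender that steers $z-\varphi w$ to zero must spend control both on the mismatch $\rho-\varphi$ and on changes of the slope $\varphi$. The function $\Lambda_\varphi$ adds up these two expenses. We first show that the performance of LQ laws and of affine strategies is governed by $\Lambda_\varphi$. Next, we show that every strategy must be able to spend $d$. It then remains to find the best constant in an inequality between $\Lambda_\varphi$ and $d$.

# 3 LQ Laws versus Affine Strategies

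The key conditions on a slope $\varphi$ are
$$\Lambda_\varphi(s)\le CR(s),\qquad s\in[m,M],\tag{11}$$
$$\Lambda_\varphi(M)+|z_0-\varphi(M)w_0|\le CR(M),\qquad (z_0,w_0)\in X,\ \ |w_0|\le M.\tag{12}$$

## 3.1 Choice of the penalty coefficients

The slope $\lambda$ in (7) can move only towards $\rho$ as $s$ grows. This restriction turns out to cost nothing.

**Lemma 1** *Let the data be smooth. For every absolutely continuous $\varphi$ and every $\delta>0$ there is a smooth $\eta(t)>0$ such that the solution of*
$$\dot\lambda=-\eta g_e(h_e-\lambda g_e),\qquad\lambda(t_f)=0,\tag{13}$$
*satisfies*
$$\Lambda_\lambda(s)+s|\lambda(s)-\varphi(s)|\le\Lambda_\varphi(s)+\delta,\qquad s\in[m,M].\tag{14}$$

**Proof.** Let $\pi_s$ be the projection of the real line onto the segment with endpoints $\rho(s)$ and $\varphi(s)$. For $N\ge4/m$, solve the Carathéodory equation
$$\lambda'=N(\pi_s(\lambda)-\lambda),\qquad\lambda(m)=0.$$
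When $\lambda$ moves, it moves towards both endpoints. Hence, almost everywhere,
$$|\lambda-\varphi|'\le|\varphi'|-|\lambda'|,\qquad |\rho-\lambda|+|\lambda-\varphi|=|\rho-\varphi|+2|\lambda'|/N.$$
It follows that $(\Lambda_\lambda+s|\lambda-\varphi|)'\le\Lambda_\varphi'+2\Lambda_\lambda'/(Nm)$. Integrating from $m$, we obtain
$$\Lambda_\lambda+s|\lambda-\varphi|\le\Lambda_\varphi+2\Lambda_\lambda/(Nm).$$
In particular $\Lambda_\lambda\le2\Lambda_\varphi$. So, for large $N$, (14) holds with $\delta/2$.

This $\lambda$ satisfies $\lambda'=\nu(\rho-\lambda)$ with a measurable $\nu\in[0,N]$, whereas (13) reads $\lambda'=\eta|g_e|(\rho-\lambda)$. Choose smooth $\nu_n(t)\in[0,N]$ converging to $\nu$ almost everywhere, and put
$$\eta_n=(\nu_n+1/n)(g_e^2+1/n)^{-1/2}.$$
Then $\eta_n|g_e|\to\nu$ boundedly almost everywhere. By variation of constants and dominated convergence, the corresponding solutions $\lambda_n$ converge uniformly to $\lambda$. Therefore
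$$\Lambda_{\lambda_n}(s)=\int_m^s(1+\sigma\eta_n|g_e|)\,|\rho-\lambda_n|\,d\sigma$$
converges uniformly to $\Lambda_\lambda(s)$. Take $\eta=\eta_n$ with $n$ large. □

**Lemma 2** *Let the data be smooth. If some $\varphi$ satisfies (11)–(12), then $C_{\rm LQ}\le C$.*

**Proof.** Fix $C_1>C$ and $\delta>0$ with $\delta(1+C_1t_f)<(C_1-C)\ell$. Take $\eta$ and $\lambda$ from Lemma 1. Define
$$\chi=\frac{h_p^2}{\sqrt{h_p^2+\delta^2}},\qquad Z(t)=C_1\ell+C_1\int_t^{t_f}\chi\,d\tau-\Lambda_\lambda(s(t)).$$
Since $\chi\ge|h_p|-\delta$, (14) gives $Z>CR-\Lambda_\varphi+s|\lambda-\varphi|$. Put $\zeta=z-\lambda w$. By (11), $Z>0$. By (12), $|\zeta|\le Z$ at $t=0$ in every scenario.

Apply the feedback
$$u_p=-Kh_p\zeta,\qquad K=\frac{C_1}{Z\sqrt{h_p^2+\delta^2}}.\tag{15}$$
Then
$$\dot\zeta=-\frac{C_1\chi}{Z}\zeta+(h_e-\lambda g_e)u_e-\dot\lambda w,\qquad \dot Z=-C_1\chi+|h_e-\lambda g_e|+s|\dot\lambda|.$$
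Using $|u_e|\le1$ and $|w|\le s$, we get
$$\frac{d}{dt}(Z\pm\zeta)\ge-\frac{C_1\chi}{Z}(Z\pm\zeta).$$
Hence $|\zeta|\le Z$ throughout. Consequently $|u_p|\le C_1$ and $|z(t_f)|=|\zeta(t_f)|\le C_1\ell$.

It remains to show that (15) is an LQ law. Set
$$\Gamma=\varepsilon\exp\int_t^{t_f}\eta g_e^2\,d\tau,\qquad\beta=\frac1{\eta\Gamma}.$$
Then $\dot\Gamma=-g_e^2/\beta$ and, by (13), $\frac d{dt}(\lambda\Gamma)=-h_eg_e/\beta$. Thus the first two formulas in (7) hold for every $\varepsilon$.

Since $1/\beta$ is proportional to $\varepsilon$, we can choose $\varepsilon$ so that $\int_0^{t_f}(h_e-\lambda g_e)^2\beta^{-1}dt<1$. By variation of constants, the solution of
$$\dot S=-Kh_p^2S+(h_e-\lambda g_e)^2/\beta,\qquad S(t_f)=1,$$
is then positive. Put $\alpha=1/(KS)$. This function is positive and continuously differentiable, the third formula in (7) holds, and $u_p^0$ coincides with (15). □

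## 3.2 Necessary condition for affine strategies

For $\lambda_0\in\mathbb R$ and $b\ge0$, consider the envelope
$$\Pi(\lambda_0,b)=\{(z_0,w_0):\ |w_0|\le M,\ |z_0-\lambda_0w_0|\le b\}.$$

**Lemma 3** *Let $X=\Pi(\lambda_0,b)$. If an affine strategy has level $C$, then some $\varphi$ satisfies (11)–(12). The data need not be smooth.*

**Proof.** Replace the strategy $U$ by $\frac12(U(\omega)-U(-\omega))$. The new strategy is linear and has level $C$.

To each pair $(v,\xi)$ with $|v|\le1$ on $(0,M)$ and $|\xi|\le1$, associate the scenario with $w_0=-\int_0^Mv\,d\sigma$ and $z_0=\lambda_0w_0+b\xi$. For $s\in[m,M]$, define the linear functional
$$E_s(v,\xi)=b\xi+\int_0^M(\rho-\lambda_0)v\,d\sigma+\int_0^{t(s)}h_pu_p\,dt.$$
Let $\|\cdot\|$ denote the supremum of the absolute value over all such pairs. Since $E_m=z(t_f)$, (5) gives
$$\|E_m\|\le C\ell,\qquad\|E_s-E_{\tilde s}\|\le C|R(s)-R(\tilde s)|.\tag{16}$$

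Suppose that $\xi=0$ and $v$ is supported in $(0,s)$. Up to the time $t(s)$, the defender then learns only the number $\int v\,d\sigma$. Hence there is a number $\varphi(s)$ such that, for all these $v$,
$$E_s(v,0)=\int_0^s\big(\rho(\sigma)-\varphi(s)\big)v(\sigma)\,d\sigma.\tag{17}$$
Clearly $\varphi(M)=\lambda_0$. For $s<\tilde s$, (16)–(17) give $s|\varphi(s)-\varphi(\tilde s)|\le C(R(\tilde s)-R(s))$. So $\varphi$ is absolutely continuous.

Take a partition $m=s_0<\dots<s_n=s$. Let $\|\cdot\|_i$ be the norm restricted to $\xi=0$ and to $v$ supported in $(s_{i-1},s_i)$. Norms over disjoint intervals add. Therefore
$$\|E_m\|\ge m|\varphi(m)|+\sum_i\|E_m\|_i,$$
$$\|E_{s_j}-E_{s_{j-1}}\|\ge s_{j-1}|\varphi(s_j)-\varphi(s_{j-1})|+\sum_{i\ge j}\|E_{s_j}-E_{s_{j-1}}\|_i.$$
Add these inequalities. For each $i$, the terms with the norm $\|\cdot\|_i$ total at least $\|E_{s_i}\|_i$. By (16)–(17),
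$$CR(s)\ge m|\varphi(m)|+\sum_js_{j-1}|\varphi(s_j)-\varphi(s_{j-1})|+\sum_i\int_{s_{i-1}}^{s_i}|\rho-\varphi(s_i)|\,d\sigma.$$
Refining the partition proves (11).

For $s=M$, the coordinate $\xi$ contributes in the same way an additional term $|E_M(0,1)|=b$. This proves (12). □

Lemmas 2 and 3, together with $C_{\rm aff}\le C_{\rm LQ}$, give the following result.

**Theorem 1** *Let the data be smooth and $X=\Pi(\lambda_0,b)$. Then $C_{\rm LQ}=C_{\rm aff}$. Their common value is the infimum of those $C$ for which the convex system (11)–(12) has a solution $\varphi$.*

# 4 LQ Laws versus Arbitrary Strategies

## 4.1 Necessary conditions for arbitrary strategies

**Lemma 4** *Let $X$ be an envelope, and let some strategy have level $C$. Then*
$$d(s)\le CR(s),\qquad s\in[m,M],\tag{18}$$
*and there is a number $\lambda_0$ such that*
$$|z_0-\lambda_0w_0|+\int_0^M|\rho-\lambda_0|\,d\sigma\le CR(M),\qquad(z_0,w_0)\in X.\tag{19}$$

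**Proof.** Consider the points
$$(x,y)=\Big(w_0+\int_0^Mv\,d\sigma,\ \ z_0+\int_0^M\rho v\,d\sigma\Big),\qquad(z_0,w_0)\in X,\quad|v|\le1.$$
They form a bounded convex symmetric set, whose projection to the $x$-axis contains $0$ in its interior. By (9)–(10), points with $x=0$ come from scenarios, so they satisfy $|y|\le CR(M)$. Let $\lambda_0$ be a supergradient at $x=0$ of the concave upper boundary of this set. Then $y-\lambda_0x\le CR(M)$ on the whole set. Maximization over $v$ and the symmetry of $X$ give (19).

Now take $z_0=w_0=0$, and let $v$ be supported in $(0,s)$ with $|v|\le1$ and $\int v\,d\sigma=0$. The scenarios $v$ and $-v$ coincide up to the time $t(s)$. Subtracting their values of $z(t_f)$, we find $2|\int\rho v\,d\sigma|\le2CR(s)$. The same supergradient argument, applied to the points $(\int_0^sv\,d\sigma,\int_0^s\rho v\,d\sigma)$, gives (18). □

## 4.2 Auxiliary tracking problem

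With $r$ and $\kappa$ from (1), put
$$a=2\kappa-1,\qquad c=\frac{ar(r+2)}{(r+1)^3}=1.2960\ldots$$
Thus $c<\kappa-1$ and $\kappa<2c$. On $[0,1]$ define
$$P(0)=0,\qquad P(y)=\frac{\kappa-1+y}{c}-1\ \ (y>0),\qquad Q(y)=(\kappa-1+y)P(y).$$

**Lemma 5** *For $y\in[0,1]$,*
$$0\le P(y)<1,\qquad y\le Q(y)\le\kappa,\qquad y\le P(y)\big(\kappa-Q(1-y)\big).\tag{20}$$

**Proof.** The case $y=0$ is trivial, so let $y>0$. The first two assertions follow from $y/c\le P(y)\le\kappa/c-1<1$ and $c\le\kappa-1+y\le\kappa$.

For the third, put $x=\kappa-y>0$. Then $P(y)=(a-x)/c-1$ and $Q(1-y)\le x^2/c-x$. Hence
$$c^2\big[P(y)(\kappa-Q(1-y))-y\big]\ge x^3-ax^2+c(\kappa-1)x+c\kappa(a-2c).$$
We claim that the right-hand side equals
$$\Big(x-\frac{ar}{r+1}\Big)^2\Big(x+\frac{a(r-1)}{r+1}\Big),$$
which is nonnegative. The coefficients of $x^3$ and $x^2$ agree. By (1),
$$a=\frac{(r+2)(r^2+2r-1)}{r^3-r+2},\qquad\kappa-1=\frac{2(r^2+r-1)}{r^3-r+2}.$$
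So the agreement of the other two coefficients reduces to
$$2(r^2+r-1)=(r^2+2r-1)(2-r)(r+1),\qquad r^3+r^2-r+1=(r^2+2r-1)(r^2-1).$$
Each of these is equivalent to $r(r^3+r^2-3r-1)=0$. □

For functions $\rho,\varphi$ on an interval $[0,L]$, define $d$ as before and put
$$I_\varphi(s)=\int_0^s\big(|\rho-\varphi|+\sigma|\varphi'|\big)d\sigma.$$
The next lemma is the core of the upper bound. It says that a single moving slope competes with the best constant slope on all intervals $[0,s]$ at once.

**Lemma 6** *For every $\rho\in L_1(0,L)$ and $\delta>0$, there is a continuous piecewise linear $\varphi$ such that $I_\varphi(s)\le\kappa d(s)+\delta$ for all $s\in[0,L]$.*

**Proof.** First let $\rho$ be a step function with values $0$ and $1$. Let $n_i(s)$ be the measure of $\{\sigma\le s:\rho(\sigma)=i\}$, so that $d=\min(n_0,n_1)$. We prove the assertion in this case with $\delta=0$.

*Construction.* We define $\varphi\in[0,1]$ from $s=L$ downwards, keeping
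$$n_1\ge P(\varphi)n_0,\qquad n_0\ge P(1-\varphi)n_1.\tag{21}$$
Put $\varphi(L)=1$ if $n_1(L)\ge n_0(L)$, and $\varphi(L)=0$ otherwise. Then (21) holds at $L$.

Consider a maximal interval on which $\rho=1$, and suppose that (21) holds at its right endpoint $\bar s$. On this interval $n_0$ is constant. If $n_0=0$, then (21) forces $\varphi(\bar s)=1$, and we keep this value. If $n_0>0$, the first inequality in (21) is equivalent to $\varphi\le(cs/n_0-\kappa+1)_+$, and we set
$$\varphi(s)=\min\big\{\varphi(\bar s),\ (cs/n_0-\kappa+1)_+\big\}.$$
Where $\varphi(s)=\varphi(\bar s)$, the second inequality in (21) persists because $n_1(s)\le n_1(\bar s)$. Where $\varphi(s)<\varphi(\bar s)$, we have $cs/n_0<\kappa<2c$. Then $n_1<n_0$, and the second inequality holds because $P<1$.

On intervals with $\rho=0$, interchange $n_0$ with $n_1$ and $\varphi$ with $1-\varphi$.

*Estimate.* Put
$$B_1=(1-\varphi)n_1+Q(\varphi)n_0,\qquad B_0=\varphi n_0+Q(1-\varphi)n_1.$$
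The first inequality in (21) gives $B_1\le\kappa n_1$. The second one, together with (20), gives
$$(1-\varphi)n_1\le P(1-\varphi)\big(\kappa-Q(\varphi)\big)n_1\le\big(\kappa-Q(\varphi)\big)n_0,$$
that is, $B_1\le\kappa n_0$. By symmetry,
$$\max(B_0,B_1)\le\kappa\min(n_0,n_1).\tag{22}$$

We now show that $I_\varphi\le\max(B_0,B_1)$. We use induction, starting from $s=0$, over the intervals on which $\rho$ is constant and $\varphi$ is linear. By symmetry, let $\rho=1$ on the current interval. There are two cases.

(i) The function $\varphi$ is constant. Then $I_\varphi'=1-\varphi=B_1'\le Q(1-\varphi)=B_0'$, so the inequality persists.

(ii) We have $\varphi=cs/n_0-\kappa+1$. Then $I_\varphi'=1-\varphi+cs/n_0=\kappa$. By (22) and the induction hypothesis, $I_\varphi\le\kappa n_1$ at the left endpoint, and hence on the whole interval. Beyond the left endpoint, the first inequality in (21) is an equality, so $\kappa n_1=B_1$.

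Together with (22), this proves $I_\varphi\le\kappa d$.

*General $\rho$.* Let $\rho$ be a step function with values $y_0<\dots<y_n$. Write $\rho=y_0+\sum_j(y_j-y_{j-1})\rho_j$, where $\rho_j$ is the indicator of $\{\rho\ge y_j\}$. Let $\varphi_j$ and $d_j$ correspond to $\rho_j$, and put $\varphi=y_0+\sum_j(y_j-y_{j-1})\varphi_j$. By the triangle inequality,
$$I_\varphi\le\kappa\sum_j(y_j-y_{j-1})d_j.$$
For every real $y$,
$$\int_0^s|\rho-y|\,d\sigma=\int_{\mathbb R}\int_0^s\big|\mathbf 1_{\{\rho\ge x\}}-\mathbf 1_{\{y\ge x\}}\big|\,d\sigma\,dx\ge\sum_j(y_j-y_{j-1})d_j(s).$$
Thus $I_\varphi\le\kappa d$ for all step functions.

Finally, changing $\rho$ by $\delta_1$ in the $L_1$-norm changes $I_\varphi$ and $d$ by at most $\delta_1$. Approximation by step functions completes the proof. □

## 4.3 Universal upper bound

We need two elementary estimates. Since $\rho=0$ on $(0,m)$, we have $I_\varphi(m)\ge\int_0^m|(\sigma\varphi)'|d\sigma\ge m|\varphi(m)|$. Therefore
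$$\Lambda_\varphi\le I_\varphi\quad\text{on }[m,M].\tag{23}$$
Next, extend $\rho$ by a constant $y$ to $(M,M+W)$, where $0\le W\le M$. On this interval, $|\varphi(M)-y|\le|\varphi(\sigma)-y|+\int_M^{M+W}|\varphi'|$. Integration in $\sigma$ gives
$$\Lambda_\varphi(M)+W|\varphi(M)-y|\le I_\varphi(M+W).\tag{24}$$

**Theorem 2** *For all smooth data, every envelope $X$ and every $\ell>0$,*
$$C_{\rm LQ}\le\kappa\,C_{\rm all}.$$

**Proof.** Let a strategy have level $C$, and take $\lambda_0$ from Lemma 4. Extend $\rho$ by $\lambda_0$ to $(M,2M)$. Then $d(2M)\le\int_0^M|\rho-\lambda_0|\,d\sigma$. Take $\varphi$ from Lemma 6 with $L=2M$.

By (23) and (18), $\Lambda_\varphi\le\kappa CR+\delta$ on $[m,M]$. By (24) and (19), every $(z_0,w_0)\in X$ with $|w_0|\le M$ satisfies
$$\begin{aligned}\Lambda_\varphi(M)+|z_0-\varphi(M)w_0|&\le\Lambda_\varphi(M)+M|\varphi(M)-\lambda_0|+|z_0-\lambda_0w_0|\\&\le\kappa d(2M)+\delta+|z_0-\lambda_0w_0|\le\kappa CR(M)+\delta.\end{aligned}$$
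Since $R\ge\ell$, Lemma 2 gives $C_{\rm LQ}\le\kappa C+\delta/\ell$. Let $\delta\to0$ and $C\to C_{\rm all}$. □

**Remark 2** *By linearity, Theorem 2 has an equivalent form in which the defender is unchanged. Suppose that the game with hard constraints can be won from $X$. Divide the attacker's acceleration bound (and thereby $m$) and the envelope $X$ by any number greater than $\kappa$. Then a single LQ law achieves the original miss distance in all scenarios. Its control is continuous and never exceeds the original bound.*

# 5 Sharpness of the Bound

## 5.1 Optimality of the constant $\kappa$

Write $z(t_f)=f(\omega)+\int_0^{t_f}h_pu_p\,dt$, where $f=z_0+\int_0^{t_f}h_eu_e\,dt$. The nonlinear strategies in our examples come from an elementary interval-tracking argument.

**Lemma 7** *Suppose that $|f|\le R_0$ and that, for every $t$, the values of $f$ on any two scenarios coinciding up to the time $t$ differ by at most $2R_t$. Then some strategy has level $1$.*

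**Proof.** Let $\bar f_t$ be the supremum of $f$ over the scenarios coinciding with the actual one up to the time $t$. Put
$$Y(t)=R_t+\max\Big\{-R_0,\ \sup_{\tau\le t}(\bar f_\tau-2R_\tau)\Big\}.$$
Then $Y(0)=0$. Since $\bar f_t$ is nonincreasing, the increment of the maximum over $[t,\tilde t\,]$ lies between $0$ and $2(R_t-R_{\tilde t})$. Hence $|Y(\tilde t\,)-Y(t)|\le R_t-R_{\tilde t}$. Thus $\dot Y=-h_pu_p$ for a nonanticipative control with $|u_p|\le1$.

At $t=t_f$, the maximum lies between $f-2\ell$ and $f$. So $|z(t_f)|=|f-Y(t_f)|\le\ell$. □

**Theorem 3** *For every $\kappa_1<\kappa$ there are stable strictly proper controllers with unit static gains, numbers $t_f,t_c,\ell$, and an envelope $X$, such that $C_{\rm aff}>\kappa_1C_{\rm all}$ in the game (2)–(4). Hence $\kappa$ is the best universal factor both for LQ laws and for affine strategies.*

**Proof.** *Step 1: a game with step data.* Put $q=r(r+2)$ and $\bar q=2q/(q+1)$, so that $r<\bar q<q$. For an even $N\ge2$, let
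$$m=\ell=1,\qquad M=q^N,\qquad t_f=M-1,\qquad g_e=1,\qquad X=\Pi(0,0).$$
On the phase $(q^j,q^{j+1})$, $0\le j<N$, let $\rho=1$ for even $j$ and $\rho=0$ for odd $j$. Let $h_p=-1$ for $s\in(q^j,\bar qq^j)$, and $h_p=0$ elsewhere.

Define $n_0,n_1$ as in Lemma 6, and consider the shifted quantities $n_0-\frac1{q+1}$ and $n_1+\frac1{q+1}$. By induction, at $s=q^j$ the one that is about to grow equals $q^j/(q+1)$, and the other equals $q^{j+1}/(q+1)$. They become equal at $s=\bar qq^j$. So their minimum is $R(s)-1+\frac1{q+1}$. It follows that $\min(n_0,n_1)\le R$ and, since $N$ is even, $n_1(M)\le R(M)$.

By (10), $|f|\le n_1(M)$. The part of $f$ that is unknown at the time $t(s)$ is
$$\int_{\{\sigma<s,\ \rho=1\}}v\,d\sigma=-w(s)-\int_{\{\sigma<s,\ \rho=0\}}v\,d\sigma.$$
It ranges over an interval of length at most $2\min(n_0,n_1)$. By Lemma 7, $C_{\rm all}\le1$.

*Step 2: affine strategies.* Let an affine strategy have level $C$, and take $\varphi$ from Lemma 3. Truncating $\varphi$ to $[0,1]$ does not increase $\Lambda_\varphi$, so assume $0\le\varphi\le1$.

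Define a nonincreasing weight by
$$\nu(s)=\min(s,r)^{-2}\ \text{ on }[1,q),\qquad\nu(qs)=\nu(s)/q.$$
On the $j$-th phase put $\Psi(s)=-1+\int_{q^j}^s\nu\,d\sigma$. For $j=0$, this function equals $-1/s$ on $[1,r]$ and $(s-2r)/r^2$ on $[r,q]$. By scaling, on each phase $\Psi$ runs from $-1$ to $1$ and satisfies $|\Psi|\le s\nu$. With $e=|\rho-\varphi|$, we obtain
$$\int_{q^j}^{q^{j+1}}\nu\Lambda_\varphi'\,ds\ge\int_{q^j}^{q^{j+1}}(\Psi e)'\,ds=e(q^j+0)+e(q^{j+1}-0).$$
At each of the $N-1$ interior switching points, the two one-sided values of $e$ add up to $1$. Hence $\int_1^M\nu\Lambda_\varphi'\,ds\ge N-1$.

On the other hand, each phase contributes to $\int_1^M\nu R'\,ds$ the amount
$$\int_1^{\bar q}\nu\,ds=1+\frac{\bar q-2r}{r^2}=\frac{r^3-r+2}{r(r+1)^2}=\frac1\kappa.$$
The function $F=CR-\Lambda_\varphi$ is nonnegative, and $\nu$ is nonincreasing with $\nu(1)=1$. Integration by parts gives $\int_1^M\nu F'\,ds\ge-F(1)\ge-C$. Consequently $N-1\le C(N/\kappa+1)$, and
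$$C_{\rm aff}\ge\kappa\,\frac{N-1}{N+\kappa}.$$
Fix $N$ so that the right-hand side exceeds $\kappa_1$.

*Step 3: realization by controllers.* Multiply $w$, $g_e$ and $m$ by $t_f$. This changes no level. Put $t_c=2t_f$. The data now have the form (4) with the following step functions:

- on $[0,t_f]$, $k_p(\tau)=-h_p(t_f-\tau)$ and $k_e(\tau)=h_e(t_f-\tau)$;
- on $(t_f,2t_f)$, $k_e$ is the nonnegative constant for which $\int_0^{t_c}k_e\,d\tau=t_f$;
- on $[2t_f,3t_f]$, $k_e=t_f$.

By Remark 1, there are controllers of the required type whose responses are within $\delta$ of $k_p,k_e$ in $L_1$. They define a second game, with the same $X$ and $\ell$. Its functions $h_p,h_e,g_e$ (in the $L_1$-norm) and its number $m$ differ from the original ones by at most $\delta$.

Let $\theta=(m-\delta)/(m+2\delta)$. If $\omega$ is a scenario of either game, then $\theta\omega$ is a scenario of the other. Thus a strategy $U$ of level $C$ in one game yields the strategy $\omega\mapsto U(\theta\omega)$ in the other. The new strategy has level $C+(1+C)O(\delta)$, and it is affine if $U$ is. So $C_{\rm aff}>\kappa_1C_{\rm all}$ persists for small $\delta$. □

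## 5.2 Constant penalty coefficient

The time dependence of $\alpha$ in Theorem 2 cannot be dropped.

**Proposition 2** *Fix $t_f$, $t_c$, an attacker's controller and a number $n$. There are a stable strictly proper defender's controller, a number $\ell$ and an envelope such that $C_{\rm all}\le1$, while no LQ law with constant $\alpha$ has level $n$, whatever $\beta(\cdot)$ and $\varepsilon$ are.*

**Proof.** Put $\ell=\int_0^{t_f}|h_e|\,dt$, $z_*=\int_0^{t_f}|h_p|\,dt$ and $X=[-z_*,z_*]\times\{0\}$. The control $u_p=-(z_0/z_*)\operatorname{sign}h_p$ has level $1$.

Let an LQ law with constant $\alpha$ have level $C$. Consider the scenario $z_0=z_*$, $u_e=0$. Then $w=0$, and (7)–(8) give
$$u_p=-\frac{h_p}{\alpha}\cdot\frac zS,\qquad\frac d{dt}\Big(\frac zS\Big)=-\frac{(h_e-\lambda g_e)^2}{\beta S}\cdot\frac zS.$$
So $|z/S|$ is nonincreasing. If $h_p(0)\neq0$, this implies $|u_p(t)|\le C|h_p(t)/h_p(0)|$. Hence
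$$\int_0^{t_f}|k_p|\,d\tau\le C\Big(\ell+\frac1{|k_p(t_f)|}\int_0^{t_f}k_p^2\,d\tau\Big).$$
Take a continuous $k_p\ge0$ with $k_p(0)=0$ and $\int_0^{t_f}k_p\,d\tau>n(\ell+1)$. Add a spike at $\tau=t_f$, so tall and narrow that $\int_0^{t_f}k_p^2\,d\tau<k_p(t_f)$. By Remark 1, both strict inequalities also hold for the response of some controller. For this controller, $C>n$. □

# 6 General Convex Constraints and Incomplete Information

We now drop the structure (2)–(3). Let the scenarios form a nonempty convex subset $\Omega$ of a real vector space, and let
$$z(t_f)=f(\omega)+\int_0^{t_f}h_pu_p\,dt,\tag{25}$$
where $f$ is a bounded affine function. The defender's information at the time $t$ is the value of an affine map $y_t(\omega)$, which determines $y_\tau(\omega)$ for all $\tau<t$. A strategy must be such that $y_t$ determines $u_p$ on $[0,t]$. Levels are defined by (5).

This setting includes any number of terminal constraints, a single off-center initial position, energy or rate bounds on the attacker, and delayed linear measurements with bounded errors.

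Two known ideas enter the next proof. One is the existence of optimal affine estimators of a linear functional on a convex set (Sukharev, 1986). The other is averaging over shifts of a geometric grid, which produces the same number $\gamma$ in the minimum latency problem (Goemans & Kleinberg, 1998).

**Theorem 4** *Let $\gamma=3.5911\ldots$ be the root of $\gamma\ln\gamma=\gamma+1$. In every game (25),*
$$C_{\rm aff}\le\gamma\,C_{\rm all}.$$
*The constant is the best possible. This is so already for games $\dot z=h_pu_p+h_eu_e$, $z_0=0$, $|u_e|\le1$, with complete information and finitely many terminal constraints $|\int_0^{t_f}g_ju_e\,dt|\le m_j$, where $h_p,h_e,g_j$ are step functions.*

**Proof.** *Upper bound.* After rescaling $f$, assume that a strategy of level $1$ exists. Then $|f|\le R_0$. Moreover, $y_t(\omega)=y_t(\tilde\omega)$ implies $|f(\omega)-f(\tilde\omega)|\le2R_t$.

We claim that for each $t$ there is an affine function $F$ on $\Omega$, depending only on $y_t$, with $|f-F|\le R_t$. Suppose first that $\Omega$ is a polytope. The maximum and the minimum of $f$ over the fibers of $y_t$ are, respectively, concave and convex polyhedral functions, and they differ by at most $2R_t$. An affine function separating the maximum minus $R_t$ from the minimum plus $R_t$ gives $F$.

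For general $\Omega$, use the compactness of $\prod_{\omega}[f(\omega)-R_t,f(\omega)+R_t]$. Affinity and constancy on fibers are families of closed conditions, each involving at most three points. Any finitely many of them can be satisfied by the polytope case. This proves the claim.

If $R_0=\ell$, take $u_p=0$. Otherwise, for a large integer $N$, put
$$\delta=N^{-1}\ln(R_0/\ell),\qquad L_j=R_0e^{-j\delta},\qquad n=\lceil\delta^{-1}\ln\gamma\rceil.$$
Choose $0=t_0<\dots<t_N=t_f$ with $R_{t_j}=L_j$. Let $F_j$ be the above function for $t=t_j$, and let $F_j=0$ for $j<0$. Then $|f-F_j|\le L_j$ for all $j\le N$. Define an affine strategy by
$$u_p(t)=-\frac{F_j-F_{j-n}}{n(L_j-L_{j+1})}\operatorname{sign}h_p(t),\qquad t\in[t_j,t_{j+1}).$$
By telescoping, $z(t_f)=\frac1n\sum_{j=N-n}^{N-1}(f-F_j)$. Therefore
$$|z(t_f)|\le e^{n\delta}\ell,\qquad|u_p|\le\frac{1+e^{n\delta}}{n(1-e^{-\delta})}.$$
As $N\to\infty$, these bounds tend to $\gamma\ell$ and to $(1+\gamma)/\ln\gamma=\gamma$.

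*Sharpness.* Fix $\delta>0$ and $N$. Put $L_j=e^{-j\delta}$ and $\ell=L_N$. Divide the time into consecutive unit intervals $A_1,D_1,\dots,A_N,D_N,A_{N+1}$. Let $h_p=L_{j-1}-L_j$ on $D_j$ and $h_e=1$ on $A_{N+1}$, both being zero elsewhere. Thus $f=\int_{A_{N+1}}u_e\,dt$. Put $x_j=2\int_{A_j}u_e\,dt$ and impose the terminal constraints
$$|x_j-f|\le L_j,\qquad j=1,\dots,N.$$
We have $|f|\le1=R_0$. From the end of $A_j$ to the end of $A_{j+1}$, the number $f$ is known to within $L_j\le R_t$. Lemma 7, whose proof uses only the form (25), gives $C_{\rm all}\le1$.

Let an affine strategy have level $C$. As before, we may assume it to be linear. Restrict it to controls $u_e$ that are constant on each $A_j$ and zero on each $D_j$. Put $x_0=0$. The numbers $x_i-f$, $0\le i\le N$, range independently over $[-L_i,L_i]$.

At the end of $D_j$, the quantity $-f-\int h_pu_p\,dt$ has the form
$$\sum_{i=0}^ja_{ij}(x_i-f),\qquad\text{where }\sum_{i=0}^ja_{ij}=1.$$
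Put $a_{00}=1$, and put $a_{ij}=0$ for $j<i$ and for $j=N+1$. Let $\Delta_{ij}=a_{ij}-a_{i,j-1}$. The control bound and the miss bound in (5) give, respectively,
$$\sum_ie^{(j-i)\delta}|\Delta_{ij}|\le C(e^\delta-1)\quad(1\le j\le N),\qquad\sum_ie^{(N+1-i)\delta}|\Delta_{i,N+1}|\le Ce^\delta.$$

The line $\gamma x-1$ is tangent to $e^x$ at $x=\ln\gamma$. Hence $|1-\gamma x|\le e^x$ for $x\ge0$. Since $\sum_j\Delta_{ij}=0$, summation by parts yields
$$\gamma\delta\sum_ja_{ij}=\sum_{j\ge i}\big(1-\gamma\delta(j-i)\big)\Delta_{ij}\le\sum_{j\ge i}e^{(j-i)\delta}|\Delta_{ij}|.$$
Summing over $i$, we obtain
$$\gamma\delta(N+1)\le1+NC(e^\delta-1)+Ce^\delta.$$
The resulting lower bound on $C$ tends to $\gamma$ as $N\to\infty$ and then $\delta\to0$. □

# 7 Special Case: First-Order Attacker

We return to (2)–(4). Let the attacker's controller be a first-order lag with the time constant $\tau_e$, and let the defender's controller be arbitrary. Then $k_e(\tau)$ is a positive multiple of $\psi(\tau/\tau_e)$, where $\psi(x)=e^{-x}+x-1$.

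In terms of the speeds $V_i$ and the initial heading angles $\vartheta_i$,
$$z_0=t_f(V_e\vartheta_e-V_p\vartheta_p),\qquad w_0=(t_f+t_c)V_e\vartheta_e.$$
Bounds on $|\vartheta_p|$ and $|\vartheta_e|$ therefore give, after infeasible positions are discarded, an envelope
$$X=\{|z_0-\lambda_1w_0|\le b,\ |w_0|\le W\},\qquad\lambda_1=\frac{t_f}{t_f+t_c},\quad W\le M.\tag{26}$$

**Proposition 3** *For a first-order attacker and the envelope (26), $C_{\rm LQ}\le2C_{\rm all}$. With $\rho$ extended by $\lambda_1$ to $(M,M+W)$, a suitable slope is*
$$\varphi(s)=s\int_{s/2}^s\frac{\rho(\sigma)}{\sigma^2}\,d\sigma.$$

**Proof.** Since $(\psi')^2-\psi\psi''=1-(1+x)e^{-x}\ge0$, the function $k_e$ is log-concave. So $\rho=k_e(\tau)/k_e(\tau+t_c)$ is nondecreasing in $\tau=t_f-t$. Convexity of $k_e$ and $k_e(0)=0$ give $\rho\le\tau/(\tau+t_c)\le\lambda_1$. Thus $\rho$ is nondecreasing on $(0,M+W)$, and
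$$d(s)=\int_{s/2}^s\rho\,d\sigma-\int_0^{s/2}\rho\,d\sigma.$$

The value $\varphi(s)$ is a weighted mean of $\rho$ over $[s/2,s]$. Hence $\rho(s/2)\le\varphi(s)\le\rho(s)$, and
$$s\varphi'=\varphi+\rho(s)-2\rho(s/2)\ge0.$$
It follows that $I_\varphi'=2\rho(s)-2\rho(s/2)=2d'$, so $I_\varphi=2d$.

Let a strategy have level $C$. Lemma 4 gives $d\le CR$ on $[m,M]$ and $d(M+W)\le CR(M)-b$. By (23)–(24), the slope $\varphi$ satisfies (11)–(12) with $2C$ in place of $C$. Lemma 2 completes the proof. □

# 8 Conclusions

In the planar linearized defender-attacker-target game with a convex symmetric envelope of initial positions, the defender can replace hard control constraints by soft ones at a bounded price. Over controllers of all orders, the worst-case price is exactly $\kappa=2.4197\ldots$ It is achieved, with arbitrary accuracy, by the memoryless saddle point feedback of a linear-quadratic game, and affine strategies with memory cannot lower it. The defender's penalty coefficient must be allowed to vary in time. Under general convex constraints and affine observations, the worst-case price of affine strategies is exactly $\gamma=3.5911\ldots$

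Two questions remain open: (i) the exact factor for one terminal constraint and non-symmetric convex sets of initial positions, which for affine strategies lies between $\kappa$ and $\gamma$; (ii) the exact factors for spatial engagements, where the miss is a vector.

# References

Bertsimas, D., Iancu, D. A., & Parrilo, P. A. (2010). Optimality of affine policies in multistage robust optimization. *Mathematics of Operations Research, 35*, 363–394.

Goemans, M., & Kleinberg, J. (1998). An improved approximation ratio for the minimum latency problem. *Mathematical Programming, 82*, 111–124.

Iancu, D. A., Sharma, M., & Sviridenko, M. (2013). Supermodularity and affine policies in dynamic robust optimization. *Operations Research, 61*, 941–956.

Li, D., & Cruz, J. B. (2011). Defending an asset: A linear quadratic game approach. *IEEE Transactions on Aerospace and Electronic Systems, 47*, 1026–1044.

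Lipman, Y., & Shinar, J. (1995). A linear pursuit-evasion game with a state constraint for a highly maneuverable evader. In *New Trends in Dynamic Games and Applications*. Birkhäuser.

Nahum, O., & Shaferman, V. (2026). Optimal ground-to-air interception with time-varying acceleration bounds. arXiv:2606.15105.

Perelman, A., Shima, T., & Rusnak, I. (2011). Cooperative differential games strategies for active aircraft protection from a homing missile. *Journal of Guidance, Control, and Dynamics, 34*, 761–773.

Rubinsky, S., & Gutman, S. (2014). Three-player pursuit and evasion conflict. *Journal of Guidance, Control, and Dynamics, 37*, 98–110.

Stoorvogel, A. A. (1995). Nonlinear $L_1$ optimal controllers for linear systems. *IEEE Transactions on Automatic Control, 40*, 694–696.

Sukharev, A. G. (1986). On the existence of optimal affine methods for approximating linear functionals. *Journal of Complexity, 2*, 317–322.

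Turetsky, V. (2008). Capture zones of linear feedback pursuer strategies. *Automatica, 44*, 560–566.

Turetsky, V., & Glizer, V. Y. (2005). Continuous feedback control strategy with maximal capture zone in a class of pursuit games. *International Game Theory Review, 7*, 1–24.

Turetsky, V., & Glizer, V. Y. (2007). Robust solution of a time-variable interception problem: A cheap control approach. *International Game Theory Review, 9*, 637–655.

Turetsky, V., & Glizer, V. Y. (2018). Defender-attacker-target game: Open-loop solution. arXiv:1803.01663.

Turetsky, V., & Shinar, J. (2003). Missile guidance laws based on pursuit-evasion game formulations. *Automatica, 39*, 607–618.
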